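\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Exponential Convergence for Hybrid Distributed Gradient Descent with Intermittent Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Hendrickson, Hustig-Schultz, Hale, and Sanfelice, which states that distributed sample-and-hold gradient descent converges exponentially for smooth, strongly convex objectives. Once the agents have communicated, their joint state is always one gradient step away from their latest broadcast. The theorem follows from this fact by one induction on the number of broadcasts, with no Lyapunov analysis. The argument also improves the result: the decay rate is the strong convexity constant, the multiplicative constant is~$8/3$ regardless of conditioning, and the bound holds from the initial time.
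\end{abstract}

\section{Introduction}
Teams of agents in robotics and networked control often minimize a shared objective while exchanging data only occasionally. When the agents compute in continuous time, the result is a hybrid system~\cite{goebel12}, with flows for computation and jumps for communication. Intermittent communication of this kind has been studied for consensus-based optimization~\cite{kia15} and for synchronization~\cite{phillips19}. Hendrickson, Hustig-Schultz, Hale, and Sanfelice~\cite{hendrickson21} built such a model for parallel block gradient descent~\cite{bertsekas89} and showed that it converges exponentially, with explicit constants.

This paper gives a simpler proof of their main theorem. The original proof uses a Lyapunov function made of squared optimality gaps. It requires three estimates along flows, a lower bound on the inner product of the current and held gradients, quartic comparison functions, separate decrease estimates for flows and jumps, and a final extension from special initial conditions to general ones. We use only that a gradient step of length~$s$ shrinks the distance to the minimizer by a factor~$e^{-\beta s}$, where~$\beta$ is the strong convexity constant. Step lengths are elapsed times, so these factors multiply to give exponential decay in time.

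The shorter argument proves more. Its rate is over eight times the one in~\cite{hendrickson21}, and its multiplicative constant is smaller. It also needs a weaker condition on the time between broadcasts, and it covers the period before the first broadcast.

The ingredients are well known. Contractivity of a gradient step, and its proof through the Hessian, are classical~\cite[Sec.~1.4]{polyak87}; see~\cite{sanzserna20,cisneros21} for related results on discretized flows. Deducing continuous-time bounds from bounds at sampling times is standard for sampled-data systems~\cite{nesic99}. We prove what we need directly and rely on no result from these works.

The closest earlier step is Lemma~3 of~\cite{hendrickson21}, which records the gradient-step form of the flow together with a weaker contraction estimate. There, these facts are inputs to the Lyapunov analysis. Our contribution is to observe that contraction alone suffices. The same authors later treated a modified model under the Polyak--\L{}ojasiewicz inequality and tightened their rate, again by Lyapunov analysis~\cite{hendrickson25}. That setting includes nonconvex objectives, which we do not consider.

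Sections~\ref{sec:prob}--\ref{sec:hsm} recall the problem, the notion of solution, and the model. Section~\ref{sec:convergence} contains the proof. Section~\ref{sec:examples} tests the result on examples that can be solved exactly, and Section~\ref{sec:concl} concludes.

\section{Problem Statement and Algorithm Overview} \label{sec:prob}
This section recalls the problem and the algorithm of~\cite{hendrickson21}.

\subsection{Problem Formulation}
\begin{problem}
Minimize~$L:\R^n\to\R$ with~$N$ agents, each of which controls one block of the decision variable and hears from the others only at isolated times.
\end{problem}

\begin{assumption} \label{as:L}
The objective~$L$ is of class~$C^2$ and is~$\beta$-strongly convex with~$\beta>0$, and its gradient is~$K$-Lipschitz. \hfill $\triangle$
\end{assumption}

All vector norms are Euclidean. Under Assumption~\ref{as:L}, the Hessian~$\nabla^2L(x)$ is symmetric with eigenvalues in~$[\beta,K]$ for every~$x$, so~$\beta\le K$. Moreover,~$L$ has a unique minimizer~$x^*$, and~$\nabla L(x^*)=0$.

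\subsection{Algorithmic Framework}
Write~$x=(x_1,\dots,x_N)$, where block~$x_i$ belongs to agent~$i$. The agents hold a common vector~$\eta\in\R^n$, and agent~$i$ runs~$\dot x_i=-\nabla_iL(\eta)$, where~$\nabla_i$ is the gradient with respect to its block. A shared timer~$\tau$ counts down. When it expires, the agents broadcast their blocks,~$\eta$ is overwritten with~$x$, and the timer restarts anywhere in~$[\tau_{min},\tau_{max}]$. The initial values of~$x$ and~$\eta$ need not agree.

\section{Hybrid System Preliminaries} \label{sec:prelim}
We use the solution concept of~\cite{goebel12}. A solution~$\phi$ of a hybrid system with data~$(C,f,D,G)$ is indexed by pairs~$(t,j)\in\dom\phi\subset\R_{\ge0}\times\N$, where~$t$ is the elapsed time and~$j$ counts jumps. Let~$t_0=0$, and let~$t_j$ be the time of the~$j$-th jump, if there is one. The times with jump count~$j$ form an interval, possibly a single point, that starts at~$t_j$. On this interval,~$\phi(\cdot,j)$ is locally absolutely continuous, and~$\phi\in C$ and~$\dot\phi=f(\phi)$ hold almost everywhere. At the~$j$-th jump,~$\phi(t_j,j-1)\in D$ and~$\phi(t_j,j)\in G(\phi(t_j,j-1))$. We do not need solutions to be maximal or complete.

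\section{Hybrid System Model} \label{sec:hsm}
We now state the model and integrate it.

\subsection{Combined Hybrid System}
With~$z_1=x$ and~$z_2=\eta$, the state is~$\xi=(z_1,z_2,\tau)\in\mathcal X:=\R^n\times\R^n\times[0,\tau_{max}]$. The system~$\mathcal H$ of~\cite{hendrickson21} is
\begin{equation} \label{eq:H}
\begin{aligned}
\dot\xi&=\big(-\nabla L(z_2),\,0,\,-1\big), &\qquad \xi&\in C:=\mathcal X,\\
\xi^+&\in\{z_1\}\times\{z_1\}\times[\tau_{min},\tau_{max}], &\qquad \xi&\in D:=\R^n\times\R^n\times\{0\}.
\end{aligned}
\end{equation}

\subsection{Form of Solutions}
Let~$\phi=(\phi_{z_1},\phi_{z_2},\phi_\tau)$ be a solution to~$\mathcal H$, and let~$(t,j)\in\dom\phi$. During a flow the timer falls at unit rate within~$[0,\tau_{max}]$, so~$0\le t-t_j\le\tau_{max}$. Since~$z_2$ is constant during a flow,
\begin{equation} \label{eq:flow}
\phi_{z_1}(t,j)=\phi_{z_1}(t_j,j)-(t-t_j)\nabla L(\phi_{z_2}(t_j,j)),\qquad
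\phi_{z_2}(t,j)=\phi_{z_2}(t_j,j).
\end{equation}
If~$j\ge1$, both components leave the~$j$-th jump equal to the broadcast value~$y_j:=\phi_{z_1}(t_j,j-1)$. In that case~\eqref{eq:flow} reads
\begin{equation} \label{eq:step}
\phi_{z_1}(t,j)=y_j-(t-t_j)\nabla L(y_j),\qquad \phi_{z_2}(t,j)=y_j.
\end{equation}

\section{Convergence Analysis} \label{sec:convergence}
After fixing the target set, we bound a single gradient step in Lemma~\ref{lem:step} and iterate that bound in Theorem~\ref{thm:main}. Corollary~\ref{cor:original} is the main theorem of~\cite{hendrickson21}.

\subsection{Convergence Set}
The target set is~$\mathcal A:=\{x^*\}\times\{x^*\}\times[0,\tau_{max}]$. The distance to it from~$\xi\in\mathcal X$ satisfies
\[
|\xi|_{\mathcal A}^2=\|z_1-x^*\|^2+\|z_2-x^*\|^2 .
\]

\subsection{Contraction of a Gradient Step}
\begin{lemma} \label{lem:step}
Under Assumption~\ref{as:L}, for all~$y\in\R^n$ and~$s\in[0,1/K]$,
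\[
\|y-s\nabla L(y)-x^*\|\le e^{-\beta s}\|y-x^*\|.
\]
\end{lemma}
\noindent\emph{Proof: } The map~$y\mapsto y-s\nabla L(y)$ fixes~$x^*$. Its Jacobian~$I-s\nabla^2L(y)$ is symmetric with eigenvalues in~$[1-sK,\,1-s\beta]\subset[0,e^{-\beta s}]$, and so has operator norm at most~$e^{-\beta s}$. The mean value inequality gives the claim. \hfill $\blacksquare$

\subsection{Exponential Convergence}
We show that the error in~$z_1$ stays below a decaying exponential. Because~$z_2$ is a recent copy of~$z_1$, its error obeys the same bound with a short delay.

\begin{theorem}[Exponential Convergence] \label{thm:main}
Suppose that Assumption~\ref{as:L} holds and that~$0<\tau_{min}\le\tau_{max}\le\frac1{3K}$. Then every solution~$\phi$ to the system~$\mathcal H$ in~\eqref{eq:H} satisfies
\[
|\phi(t,j)|_{\mathcal A}\le\frac83\,e^{-\beta t}\,|\phi(0,0)|_{\mathcal A}
\qquad\text{for all }(t,j)\in\dom\phi.
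\]
\end{theorem}
\noindent\emph{Proof: } Let~$b(t):=\frac{20}{9}e^{-2\beta t}|\phi(0,0)|_{\mathcal A}^2$. For~$(t,j)\in\dom\phi$ we have~$2\beta(t-t_j)\le\frac23<\ln2$, and hence~$b(t_j)\le2b(t)$. We prove by induction on~$j$ that, for all~$(t,j)\in\dom\phi$,
\begin{equation} \label{eq:claim}
\|\phi_{z_1}(t,j)-x^*\|^2\le b(t)\qquad\text{and}\qquad\|\phi_{z_2}(t,j)-x^*\|^2\le b(t_j).
\end{equation}

Let~$j=0$. The second bound holds because~$\phi_{z_2}(t,0)=\phi_{z_2}(0,0)$. For the first, we use~\eqref{eq:flow}, the Lipschitz bound~$t\|\nabla L(y)\|\le\frac13\|y-x^*\|$, and the Cauchy--Schwarz inequality:
\[
\|\phi_{z_1}(t,0)-x^*\|^2
\le\Big(\|\phi_{z_1}(0,0)-x^*\|+\tfrac13\|\phi_{z_2}(0,0)-x^*\|\Big)^2
\le\tfrac{10}{9}|\phi(0,0)|_{\mathcal A}^2=\tfrac12b(0)\le b(t).
\]

Let~$j\ge1$. The induction hypothesis at~$(t_j,j-1)$ gives~$\|y_j-x^*\|^2\le b(t_j)$, which by~\eqref{eq:step} is the second bound. The first follows from~\eqref{eq:step} and Lemma~\ref{lem:step}:
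\[
\|\phi_{z_1}(t,j)-x^*\|^2\le e^{-2\beta(t-t_j)}\,b(t_j)=b(t).
\]

Adding the two bounds in~\eqref{eq:claim} gives~$|\phi(t,j)|_{\mathcal A}^2\le3b(t)$. Since~$3\cdot\frac{20}{9}<\big(\frac83\big)^2$, the theorem follows. \hfill $\blacksquare$

\medskip
The original statement now needs only a comparison of constants.

\begin{corollary}[Theorem~1 of~\cite{hendrickson21}] \label{cor:original}
Suppose that Assumption~\ref{as:L} holds and that~$0<\tau_{min}\le\tau_{max}<\frac{\beta^2}{3K^3}$. Set~$B:=1-2\tau_{max}K$ and~$A:=\beta^2B-\tau_{max}K^3$. Then~$A>0$,~$B\in(0,1)$, and every solution~$\phi$ to~$\mathcal H$ satisfies
\[
|\phi(t,j)|_{\mathcal A}\le\frac83\sqrt[4]{2}\sqrt{\frac K\beta}\,\exp\Big(-\frac{\beta AB}{8K^2}\,t\Big)\,|\phi(0,0)|_{\mathcal A}
\]
for all~$(t,j)\in\dom\phi$, and in particular for those with~$j\ge1$.
\end{corollary}
\noindent\emph{Proof: } Since~$\beta\le K$, we have~$\tau_{max}<\frac1{3K}$. Thus Theorem~\ref{thm:main} applies and~$B\in(0,1)$. Also~$0<\beta^2-3\tau_{max}K^3\le A<K^2$, so~$\frac{\beta AB}{8K^2}<\frac\beta8<\beta$. Finally,~$\sqrt[4]{2}\sqrt{K/\beta}\ge1$. \hfill $\blacksquare$

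\section{Analytical Validation} \label{sec:examples}
This section examines how far Theorem~\ref{thm:main} can be improved; it plays no part in the proofs above. Take~$L(x)=\frac\lambda2\|x\|^2$ with~$\lambda\in[\beta,K]$, which satisfies Assumption~\ref{as:L}. Write~$h=\tau_{max}$, start from~$(x_0,x_0,h)$ with~$x_0\ne0$, and always reset the timer to~$h$. Then~\eqref{eq:flow} and~\eqref{eq:step} give
\begin{equation} \label{eq:example}
|\phi(jh,j)|_{\mathcal A}=|1-\lambda h|^j\,|\phi(0,0)|_{\mathcal A}.
\end{equation}

First let~$\lambda=\beta$. The decay rate in~\eqref{eq:example} is~$-h^{-1}\ln|1-\beta h|$, which tends to~$\beta$ as~$h\to0$. Hence no rate larger than~$\beta$ is valid for all the timers allowed in Theorem~\ref{thm:main}.

Next let~$\lambda=K$. By~\eqref{eq:example}, convergence can fail whenever~$\tau_{max}\ge2/K$. This threshold is exact, because our proof extends to every~$L$ satisfying Assumption~\ref{as:L} and every~$\tau_{max}<2/K$. Indeed, set
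\[
\mu:=\min\{\beta,\ 2/\tau_{max}-K\}>0,\qquad E:=e^{2\mu\tau_{max}}.
\]
For~$s\in[0,\tau_{max}]$, every number in~$[1-sK,1-s\beta]$ has absolute value at most~$1-s\mu$. So Lemma~\ref{lem:step} holds for these~$s$ with~$\mu$ in place of~$\beta$. Now take
\[
b(t):=E\,(1+K^2\tau_{max}^2)\,e^{-2\mu t}\,|\phi(0,0)|_{\mathcal A}^2 .
\]
The induction for~\eqref{eq:claim} goes through with~$K\tau_{max}$ in place of~$\frac13$ and with~$b(t_j)\le Eb(t)$ in place of~$b(t_j)\le2b(t)$. It yields~$|\phi(t,j)|_{\mathcal A}^2\le(1+E)\,b(t)$.

\section{Conclusion} \label{sec:concl}
We derived the exponential convergence theorem of~\cite{hendrickson21} from the contraction of one gradient step and an induction over broadcasts. The argument treats all initial conditions together, covers the times between broadcasts, and gives the optimal uniform rate~$\beta$. It relies on all agents broadcasting at once, so models with a separate timer for each agent would need a further argument.

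\end{document}
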